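# A Critical Noise Ratio for the Minimization of Nonconvex Edge-Preserving Functionals

Claude

*Autonomous unpublished manuscript*

**Summary.** The two-phase method for impulse noise restores the corrupted pixels by minimizing a sum of potentials of neighboring differences. For convex potentials this can be done efficiently. We determine the noise ratios at which it can be done for smooth nonconvex potentials such as those of Geman–McClure and Hebert–Leahy. In our setting the gray levels are quantized, the set of corrupted pixels is random, and an algorithm must handle every image for that set. The dividing ratio is the site percolation threshold $p_c\approx 59.27\%$. Below $p_c$, a global minimizer can be found in linear expected time. At $p_c$, it can be found in polynomial time with high probability. At each ratio between $p_c$ and $1$, it is NP-hard even to come within a fixed mean square distance of a global minimizer. This last statement requires a sufficiently wide dynamic range and a sufficiently fine quantization, both independent of the image size.

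## 1 Introduction

Impulse noise destroys the gray levels of some pixels and leaves the others intact. In the standard model, each pixel is corrupted independently with probability $p$, the noise ratio. The two-phase method of Chan, Ho and Nikolova [9] first locates the corrupted pixels and then restores them variationally. Cai, Chan and Morini [8] study the second phase without its data-fitting term. What remains is a sum of terms $\varphi(u_z-u_{z'})$, with the uncorrupted pixels as boundary values. They minimize it by conjugate gradient methods for smooth, strictly convex $\varphi$, at noise ratios up to 90%, and they ask whether more potentials can be handled.

For any convex potential, the problem with finitely many gray levels reduces to a minimum cut [13]. Nonconvex potentials give sharper edges [10, 19], but they are usually minimized only locally. Many nonconvex image energies are NP-hard to minimize [6, 16]. The proofs, however, choose the data terms, the weights or the graph. The functional of [8] has no data term, all its weights are equal, and its graph is drawn by the noise.

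In this paper we show that the difficulty of the nonconvex problem depends on the noise ratio, and we locate the transition. The set of corrupted pixels is drawn once, and the algorithm must then work for every image, as for a sensor with permanently defective pixels. For $N$-by-$N$ images with a fixed finite set of gray levels, we prove the following.

1. For any potential, a global minimizer can be found in expected time $O(N^2)$ if $p<p_c$. If $p=p_c$, polynomial time suffices with probability tending to one (Theorem 1).
2. Let $p_c<p<1$ and let $\varphi$ satisfy Assumption 1 below. Suppose that the dynamic range is wide enough for $\varphi$, and that the quantization is fine enough for $\varphi$, the range and $p$. Then, with probability tending to one, the noise set can encode any 3-SAT formula of size up to $N^{1-o(1)}$. Satisfiability can be read from any image within a fixed mean square distance of a global minimizer (Theorem 2).

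The second statement is the main one. Its hard images depend on the noise set, so it makes no claim about images chosen independently of the noise.

The first statement uses Baker's dynamic programming [1]. The treewidth of percolated grids away from the critical point was studied in [15]. The closest precedents for the second are [3], where several NP-hard problems remain hard after random deletions, and [7], where the power of a diluted quantum cluster state changes at the percolation threshold. In [7], unwanted sites can be removed by measurements. Here no unknown can be removed, so information must be carried through the whole random cluster, whatever its local shape. We do this with pixels that have two exactly tied states, and obtain antiferromagnetic interactions from the concavity of $\varphi$ across large jumps. The resulting spin problem is of the type considered by Barahona [2].

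Section 2 recalls the functional and the facts we need about percolation. Section 3 treats $p\le p_c$. Section 4 studies how signs propagate in a minimizer, and Section 5 applies this to $p>p_c$. Section 6 concludes the paper.

## 2 Review of the Two-Phase Method

### The First Phase: The Noise Set

Let $\mathcal N\subset\{1,\dots,N\}^2$ contain each pixel independently with probability $p$. Pixels in $\mathcal N$ are *noisy* and the others are *clean*. We assume that $\mathcal N$ is known. For salt-and-pepper noise, it can be read off whenever the original image avoids the two extreme gray levels, as our hard images do.

Paths use the four nearest neighbors, and $*$-paths may also take diagonal steps. Distances are in the maximum norm unless stated otherwise. Let $p_c$ be the critical probability of site percolation on $\mathbb Z^2$. Numerically, $p_c\approx0.5927$ [18]. We use the Harris and van den Berg–Kesten inequalities [4, 11] and the following facts [14, 21].

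* **(P1)** If $p<p_c$, the size of the noisy component of a given pixel has an exponential tail.
* **(P2)** If $p=p_c$, a rectangle of bounded aspect ratio is crossed lengthwise by a clean $*$-path with probability bounded away from zero.
* **(P3)** If $p>p_c$, there is almost surely an infinite noisy component in $\mathbb Z^2$. The probability that a $3K$-by-$K$ rectangle is crossed lengthwise by a noisy path tends to one as $K\to\infty$.

### The Second Phase: The Functional

After a shift, the gray levels are $\Gamma=h\mathbb Z\cap[-R,R]$. Put $\ell=|\Gamma|$. Given the observed image $\mathbf y$, the problem is to minimize

$$\mathcal F(\mathbf u)=\sum_{\{z,z'\}}\varphi(u_z-u_{z'}),\qquad \mathbf u\in\Gamma^{\mathcal N}. \tag{1}$$

The sum runs over pairs of neighbors with at least one member in $\mathcal N$, and $u_z=y_z$ for clean $z$. This is half the functional of [8], restricted to quantized values. We call a partial sum of (1) an *energy*.

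**Assumption 1.**

1. $\varphi$ is even and $C^2$, with $\varphi(0)=0$, $\varphi''(0)>0$ and $\varphi'>0$ on $(0,\infty)$.
2. There is a $T>0$ with $\varphi''<0$ on $[T,\infty)$, and $\varphi'(t)\to0$ as $t\to\infty$.

Examples are

$$\frac{t^2}{\alpha+t^2},\qquad \log\Big(1+\frac{t^2}{\alpha}\Big),\qquad 1-e^{-t^2/\alpha},\qquad (t^2+\alpha)^{\rho/2}-\alpha^{\rho/2}\quad(0<\rho<1).$$

At $\rho=1$, the last family gives the convex potential used in [8].

## 3 Minimization up to the Critical Ratio

The functional splits over the components of $\mathcal N$. Regard a component $C$ as a plane graph, and repeatedly delete all vertices on its outer face. The number of rounds needed is its *depth* $k$. A tree decomposition of width at most $3k-1$ can be found in polynomial time [1, 5]. Dynamic programming then minimizes over $C$ in $|C|^{O(1)}\ell^{3k}$ operations. Here additions and comparisons of values of $\varphi$ have unit cost. In particular, $2^{O(N)}$ operations always suffice.

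**Theorem 1.** *Fix $\Gamma$ and any potential $\varphi$. The algorithm above finds a global minimizer of (1), within a number of operations that depends only on $\mathcal N$. If $p<p_c$, this number has expectation $O(N^2)$. If $p=p_c$, it is $N^{O(1)}$ with probability $1-O(1/N)$.*

*Proof.* A pixel that survives $k$ rounds is surrounded by $k$ disjoint noisy cycles, one from each round. The $j$-th cycle from the inside has length at least $4j$. Hence the depth of $C$ is at most $\sqrt{|C|}+1$. By (P1), the expected cost per pixel is bounded when $p<p_c$.

Let $p=p_c$ and fix a pixel $z$. Let $A_j$ be the annulus of pixels whose distance from $z$ lies in $[2^j,2^{j+2})$. Let $X_j$ be the largest number of disjoint noisy paths in $A_j$ of diameter at least $2^j$. A cycle around $z$ whose distance from $z$ lies in $[2^j,2^{j+1})$ contains such a path. So at most $\sum_{j\le\log_2N}X_j$ disjoint cycles surround $z$.

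For $j\ge1$, cover $A_j$ by a bounded number of horizontal bands of width $2^{j-1}$, and likewise by vertical bands. If every band has a lengthwise clean $*$-crossing, then $X_j=0$. By (P2) and the Harris inequality, $P(X_j\ge1)\le1-c$ for some $c>0$. The case $j=0$ is immediate. The van den Berg–Kesten inequality gives $P(X_j\ge i)\le(1-c)^i$.

The $X_j$ with $j$ of a given parity are independent. An exponential moment bound therefore shows that their total is $O(\log N)$ with probability $1-O(N^{-3})$. A union bound over $z$ shows that all depths are $O(\log N)$. □

## 4 Propagation of Signs

From now on $\varphi$ satisfies Assumption 1. Choose $\tau_0\in(0,T)$ such that $\varphi''>0$ on $[-2\tau_0,2\tau_0]$ and $8\varphi(\tau_0)\le\varphi(T)$. Choose $Y_0\ge6T$ such that

$$\varphi'(2Y_0/3)\le\min_{[\tau_0/2,\,T]}\varphi',\qquad 4T\varphi'(Y_0/6)<\varphi(T). \tag{2}$$

Put $R_0=Y_0+3\tau_0+4$ and fix $R\ge R_0$. Every term of (1) lies between $0$ and $\Phi=\varphi(2R)$. For $h\le\min(1,\tau_0/2)$, choose gray levels

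$$\tau\in[\tau_0/2,\tau_0],\qquad D\in[T,T+h],\qquad X\in[Y_0+2\tau_0,\,Y_0+2\tau_0+h].$$

A *corridor* is a row or column of consecutive noisy pixels whose side neighbors, the *walls*, are clean. A pixel with walls $D$ and $-D$ is *bistable*. At the value $v$, its walls contribute

$$V(v)=\varphi(v-D)+\varphi(v+D).$$

The function $V$ is even. Since $\varphi''(T)<0$, there are $a_0,\eta>0$ such that, for all small $h$,

$$V(v)\ge\min_\Gamma V+\eta\qquad\text{for }|v|<a_0 .$$

Let $a\in[a_0,D]$ be the smallest positive minimizer of $V$ on $\Gamma$. Call a pixel *large* if $|u_z|\ge a_0$, and fix an integer $m>2\Phi/\eta$. Then

$$\text{in a minimizer, any $m$ consecutive free bistable pixels include a large one.} \tag{3}$$

Otherwise, setting them all to $a$ would gain at least $m\eta$ and lose at most $2\Phi$.

### Alignment

A *symmetric piece* is a set of free pixels whose outside neighbors are fixed, as follows. The outside neighbors of each pixel consist of zeros, of *terminals* with values $\pm a$, and of at most one pair with values $D,-D$. No two terminals are adjacent. The energy of the piece is the sum of the terms that involve its pixels. It is unchanged when the free values and the terminals are all negated.

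The next lemma makes no assumption on the shape of the piece. This is what allows us to reach $p_c$.

**Lemma 1.** *For each integer $\Lambda$ there is a $\gamma(\Lambda)>0$ such that the following holds for all small $h$. Let $\mathbf u$ be a configuration of a symmetric piece. Let $Z$ be a connected set of its pixels and terminals, each joined within $Z$ to a large pixel by a path of length at most $\Lambda$. Then either*

1. *there is a sign $s$ with $su_z>\gamma$ for all $z\in Z$, or*
2. *some configuration with all terminals equal to $+a$ has energy at least $\gamma$ below that of $\mathbf u$.*

*Proof.* Let $\mathbf w=|\mathbf u|$ on the piece and its terminals. Since $V$ is even and $\varphi$ increases with $|t|$, the energy of $\mathbf w$ is at most that of $\mathbf u$.

Let $C=\max_{[0,2R]}|\varphi''|$ and $c_0=a_0$. Given $c_{j-1}$, put $\kappa_j=\min_{[c_{j-1}/2,\,R]}\varphi'$ and choose $c_j>0$ with $6c_j\le c_{j-1}$ and $18Cc_j\le\kappa_j$. We take $h$ and $\gamma$ below $c_{\Lambda+1}$.

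Consider the paths $z_0,z_1,\dots$ in $Z$ of length at most $\Lambda+1$ that start at a large pixel, and let $s$ be the sign of $u_{z_0}$. Suppose that $su_{z_j}\ge c_j$ along all of them. Then adjacent pixels of $Z$ have the same sign and modulus above $\gamma$, which gives the first alternative.

Otherwise, take a path and the first $j$ with $su_{z_j}<c_j$. There are two cases.

If $su_{z_j}\le-c_j$, then passing to $\mathbf w$ lowers the term of the pair $\{z_{j-1},z_j\}$ by at least

$$\min_{x,y\in[c_j,R]}\big(\varphi(x+y)-\varphi(x-y)\big)>0.$$

If $|u_{z_j}|<c_j$, then $z_j$ is free. Differentiate the energy of $\mathbf w$ with respect to the value $v\in[0,3c_j]$ of this pixel. The neighbor $z_{j-1}$ contributes at most $-\kappa_j$. Any other nonnegative neighbor contributes at most $Cv$, and a pair $D,-D$ at most $2Cv$. The derivative is thus at most $-\kappa_j/2$. Raising $w_{z_j}$ to a gray level in $[2c_j,3c_j]$ gains at least $\kappa_jc_j/2$.

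Taking $\gamma$ below these finitely many gains gives the second alternative. □

### Inversion

We first show that a large jump in the walls is not worth smoothing. Put $\psi(\xi)=\varphi(\tau+\xi)-\varphi(\tau)$.

**Lemma 2.** *If $Y\ge Y_0$, $\xi,\xi'\ge0$ and $\xi+\xi'>0$, then*

$$\varphi(Y)-\varphi\big((Y-\xi-\xi')_+\big)<2\psi(\xi)+2\psi(\xi').$$

*Proof.* Let $\xi+\xi'\le Y/3$. The left side is at most $(\xi+\xi')\varphi'(2Y/3)$. By (2), $\varphi'\ge\varphi'(2Y/3)$ on $[\tau,2Y/3]$. So the left side is at most $\psi(\xi)+\psi(\xi')$.

In the remaining case we may assume that $\xi\ge Y/6\ge T$. For $x\ge T$ and $y\ge0$,

$$\varphi(x+y)\le\varphi(x)+\varphi(y)+T\varphi'(x),$$

because $\varphi'(x+v)$ is at most $\varphi'(x)$ for $0\le v\le T$ and at most $\varphi'(v)$ for $v\ge T$. Applying this twice and using (2), we see that the left side is less than $\varphi(\xi)+\varphi(\xi')+\varphi(T)/2$. The right side is at least $2\varphi(\xi)+2\varphi(\xi')-4\varphi(\tau)$, which is at least this bound. □

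An *inverter* is a corridor between two terminals, made of the following parts in order:

* at least $m$ bistable pixels;
* a *tail* of $\nu$ pixels with both walls $0$;
* two pixels with both walls $X$, then two with both walls $-X$;
* a second tail of $\nu$ pixels;
* at least $m$ bistable pixels.

Let $W(s,s')$ be its least energy when the terminals equal $sa$ and $s'a$. Comparing with a tail set to zero shows that, in any minimizer,

$$\sum_{z\in\text{tail}}\varphi(u_z)\le\Phi . \tag{4}$$

**Lemma 3.** *Let $\omega>0$. If $\nu$ is large enough and $h$ is then small enough, the following holds for all lengths of the bistable parts. Changing one sign changes $W$ by at most $\omega$, and*

$$W(+,+)+W(-,-)>W(+,-)+W(-,+). \tag{5}$$

*Proof.* Fix $\nu_1$ with $\nu_1\varphi(\tau_0/2)>\Phi$, and let $\gamma_1=\gamma(\nu_1+m)$. Number the pixels from left to right. Let $f$ be the $\nu_1$-th pixel of the left tail, and let $f'$ be its mirror image in the right tail. Let $\mathbf u$ be a minimizer for $(s,s')$.

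*Step 1: the signs reach $f$ and $f'$.* By (4), some pixel $z>f$ of the left tail has $\varphi(u_z)\le\Phi/(\nu-\nu_1)$. For large $\nu$, setting $u_z=0$ costs less than $\min(\omega,\gamma_1)$. The free pixels to the left of $z$ then form a symmetric piece. Negating it gives $W(-s,s')\le W(s,s')+\omega$. The same holds on the right, which proves the first claim.

Apply Lemma 1 to this piece, with $Z$ running from the terminal to $f$. Its hypothesis holds by (3). In the second alternative, the new configuration multiplied by $s$ would improve on $\mathbf u$. Hence

$$su_f>\gamma_1,\qquad\text{and likewise}\qquad s'u_{f'}>\gamma_1. \tag{6}$$

*Step 2: the minimizer follows the walls.* Let $x_j$ be the common wall value of a pixel $j$ between the bistable parts. By (4), the left tail has a pixel at or before $f$ with $|u|\le\tau$, and the right tail has one at or after $f'$. Between these two pixels, truncate $u_j-x_j$ to $[-\tau,\tau]$.

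A pixel that moves by $\xi$ saves $2\psi(\xi)$ on its walls. Terms between consecutive pixels with equal walls do not increase. The three pairs at which the walls jump are disjoint, and after truncation each has a difference of modulus $Y\ge Y_0$. By Lemma 2, if such a pair moves, its term increases by less than its two pixels save. So any actual truncation strictly lowers the energy. Therefore

$$|u_j-x_j|\le\tau\qquad(f\le j\le f'). \tag{7}$$

For values obeying (7), $\varphi''$ is positive on the differences of ordinary pairs and negative on those of the three jump pairs. In both cases $|\varphi''|$ is bounded below, uniformly in $h$.

*Step 3: exchange.* Let $\mathbf u$ and $\mathbf w$ be minimizers for $(+,+)$ and $(-,-)$. Let $e_j=1$ on the left tail, and let $e_j$ change sign at each jump. Put $\delta_j=e_j(u_j-w_j)$. There are three jumps, so (6) gives $\delta_f>2\gamma_1$ and $\delta_{f'}<-2\gamma_1$.

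Choose $j\in[f,f')$ with $\delta_j>0\ge\delta_{j+1}$, and exchange the parts of $\mathbf u$ and $\mathbf w$ to the right of $j$. This gives configurations for $(+,-)$ and $(-,+)$. With $A=u_j-w_j$, $B=u_{j+1}-w_{j+1}$ and $\theta=w_{j+1}-w_j$, the total energy falls by

$$\varphi(\theta)+\varphi(\theta+B-A)-\varphi(\theta-A)-\varphi(\theta+B)=-AB\int_0^1\!\!\int_0^1\varphi''(\theta-xA+yB)\,dx\,dy .$$

The integral has the sign $e_je_{j+1}$. So the fall is nonnegative, and it is positive if $\delta_{j+1}<0$.

Suppose that (5) fails. Then $\delta_{j+1}=0$, and both exchanged configurations are minimizers. In any minimizer, the partial derivatives of the energy at the pixels from $f$ to $f'$ are $O(h)$, since moves by $\pm h$ are allowed.

Compare these derivatives at $j+1$ for $\mathbf w$ and for the configuration that equals $\mathbf u$ on the left and $\mathbf w$ on the right. Among the values that enter this derivative, only the one at $j$ differs. Hence $\delta_j=O(h)$. Comparing $\mathbf u$ and $\mathbf w$ at $i=j,\dots,f+1$ gives

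$$|\delta_{i-1}|\le C\big(h+|\delta_i|+|\delta_{i+1}|\big),$$

with $C$ independent of $h$. Thus $\delta_f\le C(\nu)h$. For small $h$, this contradicts $\delta_f>2\gamma_1$. □

## 5 Minimization above the Critical Ratio

Fix $p\in(p_c,1)$. We find a regular structure in $\mathcal N$, write a formula into the clean pixels, and show that the minimizers decide it.

### The Structure of the Noise Set

A *relay* is a translate of $\{0,\dots,m+2\}\times\{-2,\dots,2\}$ in which exactly the pixels $(0,0),\dots,(m,0)$ are noisy. Its *cap* is the pixel $(m+1,0)$.

A *block* is a $K$-by-$K$ square $B$, and $B^*$ is the concentric square of side $3K$. The block is *good* if:

* each of the four $3K$-by-$K$ rectangles covering $B^*\setminus B$ has a lengthwise noisy crossing;
* $B$ contains a relay whose noisy row is joined to the boundary of $B^*$ by a noisy path.

The four crossings surround $B$. Together with the noisy row and the joining path, they form a connected subset of $B^*$, the *skeleton* of $B$. The skeletons of adjacent good blocks meet.

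The probability of being good tends to one as $K\to\infty$. For the crossings this is (P3). For the relay, take a fixed square large enough to contain one. With positive probability, an infinite noisy path outside the square starts next to it. Independently, the square has positive probability of containing a relay joined to an entirely noisy outer layer. So relays attached to an infinite component have positive density, and the ergodic theorem applies.

Set

$$r=\lceil(\log N)^{0.6}\rceil,\quad L=2\lceil(\log N)^{0.7}\rceil,\quad \beta=\lceil(\log N)^2\rceil,\quad b=\lceil e^{(\log N)^{0.8}}\rceil .$$

A *cell* is a square of $b$-by-$b$ blocks. Place as large an $n$-by-$n$ array of cells as possible in the image, with $n$ even and with *streets* of width $L+2$ between and around the cells. Then $n=N^{1-o(1)}$.

We use only blocks for which $B^*$ lies in a cell. Such a block is *reaching* if a path of good blocks joins it to one $\beta$ blocks away.

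Consider two outermost such blocks that face each other across a vertical street. They are joined by a *bridge* if:

* along the $3K$ rows of $B^*$, the first and last columns of the street, called the *flanges*, are noisy;
* between the flanges, a fixed central row is noisy and the two rows on each side of it are clean.

The central row is a corridor of length $L$, and the flanges touch the two skeletons. Bridges over horizontal streets are defined by rotation.

**Lemma 4.** *For a large enough fixed $K\ge m$, the following hold with probability tending to one.*

1. *In each cell, the reaching blocks lie in one component of good blocks, the main cluster.*
2. *Any two adjacent cells have two disjoint bridges joining reaching blocks.*
3. *The right half of the array has at least $N^2/(10K^2)$ reaching blocks.*
4. *Every $r$-by-$r$ square has at least $(1-p)r^2/2$ clean pixels.*

*Proof.* We use the standard block argument [11]. If a block is bad with probability $\theta$, then any $j$ given blocks are all bad with probability at most $\theta^{j/9}$. So a bad $*$-path of $j$ blocks starts at a given block with probability at most $(8\theta^{1/9})^j$. Choose $K$ so that $\theta$ is small.

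A band of $\beta$ rows or columns of blocks has a lengthwise good crossing unless a bad $*$-path crosses its width. With probability tending to one, all bands in all cells therefore have good crossings. Those in one cell form a connected set. A good path of diameter $\beta$ crosses the width of some band, and so meets this set. This proves 1.

A block that is not reaching is either bad, or cut off by a bad $*$-path of some length $j$ lying within $j$ blocks of it. Summing over these paths shows that each block is reaching with probability at least $1/2$. The cells are independent and fill a fraction $1-o(1)$ of the image, so the law of large numbers gives 3.

For 2, try positions $4\beta$ blocks apart along a street. The trials are independent, and each succeeds with probability at least $\frac14\min(p,1-p)^{5L+6K}$. The expected number of successes is $\exp\big((1-o(1))(\log N)^{0.8}\big)$. Chernoff's inequality and a union bound give 2. They also give 4, since $r^2/\log N\to\infty$. □

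We call $\mathcal N$ *typical* if it has these four properties. Its main clusters, relays and bridges can be found in polynomial time.

### The Image

The next step is a standard translation of circuits into spin energies, cf. [2, 20].

**Lemma 5.** *There is an absolute constant $d$ with the following property. If $n\ge dk$, a 3-SAT formula with at most $k$ variables and $k$ clauses can be turned, in polynomial time, into a multigraph $G$ of degree at most $d$, with some forced vertices and an output vertex $o$, such that:*

1. *if the signs $(s_i)$ minimize $\sum_{ii'\in G}s_is_{i'}$ subject to $s_i=1$ at forced vertices, then $s_o=1$ exactly when the formula is satisfiable;*
2. *the vertices are assigned disjoint connected sets of cells, and $o$ receives the whole right half of the array;*
3. *each edge is assigned its own pair of adjacent cells, one from each endpoint.*

*Proof.* Use an array of tiles with a row for each variable and a column for each clause. A tile passes its variable to the right and passes the updated value of its clause downward. A final row takes the conjunction of the clauses. With planar crossovers [17], each tile is one of finitely many planar circuits of AND and NOT gates. Double negations keep each wire within two tiles.

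For Boolean variables, the quadratics

$$(x+z-1)^2\qquad\text{and}\qquad xy-2xz-2yz+3z$$

vanish when $z=1-x$ and $z=xy$ respectively, and are at least $1$ otherwise [20]. Let $P$ be twice the sum of these penalties over all gates, minus the output bit. A minimizer of $P$ satisfies every gate, and has output $1$ exactly when the formula is satisfiable.

In the signs $s=2x-1$, the function $4P$ has bounded integer coefficients apart from its constant term. Its interaction graph is planar, since each AND gate contributes a triangle on its three wires. Write each linear term as a product with a new forced sign, and integer weights as parallel edges. Replace each term $-s_is_{i'}$ by using a new sign and the identity

$$\min_{s=\pm1}(ss_i+ss_{i'})=-1-s_is_{i'}.$$

These changes are local and preserve planarity. Each type of tile is now a fixed plane multigraph, and can be drawn on a bounded square of cells. Put the tiles in the left half of the array, and extend the output wire over the right half. □

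Let $\gamma=\gamma(12K^2)$ and $\omega=\gamma/(3d)$. Fix $\nu$ as in Lemma 3, with $\nu\varphi(a_0)>\Phi$. Fix any $h$ small enough for Lemmas 1 and 3, and take $N$ large. Given a typical $\mathcal N$ and a formula, set all clean pixels to zero, with the following exceptions.

* In each block of the main cluster of an assigned cell, choose a relay as in the definition of a good block. Give its pixels $(1,0),\dots,(m,0)$ the walls $D,-D$. For each forced vertex, set the cap of one such relay to $a$.
* Between adjacent cells of the same vertex, use one bridge. Make its corridor bistable, except for the two end pixels.
* For each edge of $G$, use two bridges. Treat them in the same way, except for the middle $2\nu+4$ pixels. On the first bridge, these get the walls of the two tails and the four central pixels of an inverter. On the second, they get the negatives of those walls.

Each nonzero clean pixel has exactly one noisy neighbor. A bridge of the last kind has two bistable *arms*. We call a fixed middle pixel of each arm its *separator*.

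### The Minimizers

The *moat* consists of the noisy pixels at distance exactly $\lceil L/3\rceil$ from the union of the cells, excluding the corridors of used bridges. We show that it isolates the cells exactly.

**Lemma 6.** *For large $N$, every global minimizer vanishes on the moat.*

*Proof.* Let $S$ be the set of noisy pixels with $u\ne0$ that are not in the corridor of a used bridge. Suppose that a moat pixel $z$ lies in $S$. Let $B_j$ be concentric squares of side $(2j+1)r$ with $z\in B_0$, for $j\le L/(5r)$. They stay away from the cells and the flanges. Inside them, every neighbor of $S$ that is not in $S$ has the value zero.

Consider an $r$-by-$r$ square $Q\subset B_j$. Join each pixel of $S\cap Q$ to each clean pixel of $Q$ by a path that runs first horizontally and then vertically. Each path leaves $S$, and each pair of neighbors lies on at most $r^3$ paths. So at least $(1-p)|S\cap Q|/(2r)$ pairs in $Q$ have exactly one member in $S$. Each such pair costs at least $\varphi(h)$.

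Among the $r$ layers of $B_{j+1}\setminus B_j$, choose one with the fewest pixels of $S$. Set $u=0$ on the pixels of $S$ in and inside this layer. Only terms leaving the layer outward can increase, and there are at most two per pixel. Minimality gives

$$\frac{(1-p)\varphi(h)}{2r}\,|S\cap B_j|\le\frac{2\Phi}{r}\,|S\cap(B_{j+1}\setminus B_j)| .$$

Hence $|S\cap B_j|\ge(1+c)^j$, with $c>0$ independent of $N$. For $j=\lfloor L/(5r)\rfloor$ and large $N$, this exceeds $L^2\ge|B_j|$, a contradiction. □

**Lemma 7.** *For large $N$ and every global minimizer $\mathbf u$, there is a global minimizer $\mathbf u'$ that takes the values $\pm a$ at all separators and, on the cells, equals the truncation of $\mathbf u$ to $[-a,a]$.*

*Proof.* By (4), each tail contains a pixel with $|u|\le a$. Truncate $\mathbf u$ to $[-a,a]$ everywhere except between these two pixels of each inverter. The terms between noisy neighbors do not increase. Neither do those involving zeros or caps. The walls of a bistable pixel cost no more, because $\pm a$ minimize $V$. So the result is a minimizer.

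On an arm we now have $V(u_z)>V(a)$ unless $u_z=\pm a$, by the choice of $a$. Compare with the constant $a$ on that arm. The sum of the excesses $V(u_z)-V(a)$ and of the terms between consecutive pixels of the arm is at most $2\Phi$. Hence the arm consists of boundedly many runs of $a$ or $-a$ and boundedly many other pixels, with bounds independent of $N$.

Shorten all runs but one to a single pixel, and lengthen the remaining run to compensate. The energy is unchanged. For large $N$, the long run covers the separator. □

We can now prove the main result.

**Theorem 2.** *Let $\varphi$ satisfy Assumption 1, let $R\ge R_0(\varphi)$ and let $p_c<p<1$. There are $h_0,\varepsilon>0$ such that the following holds for each fixed $h\le h_0$, with probability tending to one over $\mathcal N$.*

*Every 3-SAT formula with at most $n/d=N^{1-o(1)}$ variables and clauses can be converted in polynomial time into an image with noise set $\mathcal N$. Its satisfiability can be decided in polynomial time from any $\tilde{\mathbf u}$ such that*

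$$\frac1{N^2}\sum_{z\in\mathcal N}(\tilde u_z-u_z)^2\le\varepsilon \tag{8}$$

*for some global minimizer $\mathbf u$ of (1).*

*Proof.* Let $\mathcal N$ be typical and use the image above. Fix the moat at zero and the separators at values $\pm a$. The other noisy pixels then fall into mutually nonadjacent groups:

* the inverters between pairs of separators, with least energy $W(s,s')$ on a first bridge and $W(-s,-s')$ on a second;
* one symmetric piece $\Omega_i$ for each vertex $i$, formed by the pixels inside the moats of its cells and by its bridges up to the separators;
* a remainder whose fixed neighbors are all zero, with least energy zero.

The terminals of $\Omega_i$ are its at most $2d$ separators and, if $i$ is forced, the cap with value $a$. The walls of each separator contribute the constant $V(a)$. All inverters have the same dimensions, so they share the same function $W$.

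Let $E_i$ be the least energy of $\Omega_i$ when all its terminals equal $+a$. If $i$ is not forced, then $E_i$ is also the least energy when they all equal $-a$. This tie is exact, whatever the shape of $\Omega_i$.

Let $\mathbf u$ be a global minimizer, and let $\mathbf u'$ be given by Lemma 7. By Lemma 6, $\mathbf u'$ vanishes on the moat. Let $Z_i$ consist of the skeletons in the main clusters of $i$, the flanges and corridor pixels of used bridges in $\Omega_i$, and the terminals. This set is connected. By (3), each of its pixels is within $12K^2$ steps of a large one.

Apply Lemma 1 to $\mathbf u'$ and $Z_i$. In the second alternative, we could set all terminals of $\Omega_i$ to $+a$ and gain $\gamma$. By Lemma 3, re-minimizing the adjoining inverters would lose at most $2d\omega<\gamma$. This is impossible. So there are signs $s_i$, positive at the forced vertices, with

$$s_iu'_z>\gamma\qquad(z\in Z_i). \tag{9}$$

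For any admissible signs $(s_i)$, the least value of $\mathcal F$ with zero moat and with the corresponding separator values is

$$\text{const}+\sum_iE_i+\sum_{ii'\in G}\big[W(s_i,s_{i'})+W(-s_i,-s_{i'})\big]=\text{const}'+J\sum_{ii'\in G}s_is_{i'} .$$

Here $J>0$ by (5). Thus the signs in (9) minimize the spin energy. By Lemma 5, $s_o=1$ exactly when the formula is satisfiable.

Let $Z$ contain one noisy pixel of the chosen relay in each reaching block of the right half. Then $|Z|\ge N^2/(10K^2)$. By (9) and Lemma 7, $s_ou_z>\gamma$ on $Z$. Put $\varepsilon=\gamma^2/(20K^2)$. By (8),

$$\Big|\sum_{z\in Z}(\tilde u_z-u_z)\Big|\le N\sqrt{\varepsilon|Z|}<\gamma|Z| .$$

Hence $\sum_{z\in Z}\tilde u_z$ has the sign $s_o$. □

**Corollary.** *In the setting of Theorem 2, let $p$ be rational. Suppose that, with probability at least $3/4$ over $\mathcal N$, an algorithm achieves (8) for every image within time $t(N)$. If $t$ is polynomial, then $\mathrm{NP}\subseteq\mathrm{BPP}$. If $t(N)\le2^{N^{1-c}}$ for some $c>0$, then the randomized exponential time hypothesis fails.*

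*Proof.* Given a formula of size $k$, take $N=k^{1+o(1)}$, sample $\mathcal N$, and apply the algorithm and Theorem 2. For large $k$, the answer is correct with probability at least $2/3$. In the second case the running time is $2^{o(k)}$, which contradicts the hypothesis by the sparsification lemma [12]. □

Under this hypothesis, the bound $2^{O(N)}$ of Section 3 therefore has the optimal power of $N$ in its exponent.

## 6 Conclusion

For the smooth nonconvex potentials of Assumption 1, with a wide dynamic range and fine quantization, the second phase changes complexity at the percolation threshold. It takes linear expected time below $p_c$, polynomial time at $p_c$, and is NP-hard above $p_c$. The ratios of 30% and 50% tested in [8] lie on the easy side, while 70% and 90% lie on the hard side. At the latter ratios, efficient global minimization for all images cannot be extended from convex potentials to this class unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

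The hardness concerns the restored image itself. The minimum value of $\mathcal F$ is easy to approximate: fixing every $j$-th row and column and solving each small square gives an error of $O(N^2/j)$. By Theorem 2, such methods cannot be relied on to return an image close to a minimizer.

Several cases are not covered. Our bound $h_0$ depends on $p$, and we do not show that 256 gray levels suffice. Lemmas 6 and 7 use quantization, so the real-valued problem needs a further argument. Assumption 1 excludes potentials with a cusp at the origin or an exactly flat tail. Finally, we leave open whether an image chosen independently of the noise can be hard above $p_c$.
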